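\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Undetected Attacks in Entanglement Path Selection and Qubit Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Quantum Data Network (QDN), a user must learn which path to take and how to allocate qubits along it while an attacker disrupts some of the paths. The adversarial group bandit model of this task assumes that the user can tell an attack from a natural failure. We ask how much that ability is worth, and we determine its worst-case value over all models of the success rate. Suppose that a model can be learned with regret $O(\sqrt T)$ when there are no attacks. If attacks go undetected and the network has $S$ capacity states, the regret becomes $\tilde\Theta(S^{2/7}T^{5/7})$ in the worst case. It becomes $\tilde\Theta(S^{1/3}T^{2/3})$ if the best success rates are bounded away from zero and one, and $\Theta(T/\sqrt{\log T})$ if the number of states is unrestricted. More generally, an attack-free exponent $\alpha\in[1/2,1)$ turns into $(2+\alpha)/(4-\alpha)$. The upper bounds use the attack-free learner as a black box and hold against adaptive attackers. The matching lower bounds need only one path and an oblivious attacker.
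\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uantum} Data Networks (QDNs) carry quantum states by teleportation, which consumes entanglement shared by the two end nodes. This entanglement is assembled from unreliable links along a path of repeaters. Its success rate depends on the path and on how the repeaters divide their qubits among the links, and it is usually not known in advance.

Huang, Wang, and Xu~\cite{hwx} model the resulting learning task as an adversarial group bandit. Paths are groups, allocations are arms, and an attacker may block any path in any slot. They allow the success rate to be a general unknown function of the allocation, and they give a regret bound of $O(T^{3/4}\sqrt{\log T})$ for their algorithm EXPNeuralUCB. One premise is essential to their design: the user recognizes an attacked slot and can leave it out of the training data.

This premise can fail. An attacker who only absorbs photons leaves the same record as a lossy fiber. At first sight little is lost, since blocking a path affects all of its allocations equally and does not change their ranking. However, the user can no longer measure the absolute success rate, and that number may indicate which allocation is good. This leads to our question: \emph{if a success model is easy to learn when attacks are detected, how hard can it be when they are not?}

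We answer this question for arbitrary models. Let $T^\alpha$ be the attack-free regret, $R$ the number of paths, and $S$ the number of capacity states. Our contributions are as follows.
\begin{itemize}
\item We design CorralDuelSim, which turns any attack-free learner into one that needs no detection. Its regret is $\tilde O((RS)^{1-\phi}T^{\phi})$, where $\phi=(2+\alpha)/(4-\alpha)$. For $\alpha=1/2$, the exponent is $5/7$. It improves to $(1+2\alpha)/3$ when the best success rates stay away from zero and one.
\item We prove that both bounds are optimal in $T$ and $S$, up to logarithmic factors, for every $\alpha\in[1/2,1)$ and all $S\le T$.
\item When the number of states is unrestricted, we show that the worst-case regret is $\Theta(T/(\log T)^{1-\alpha})$. Losing detection therefore leaves these models learnable, but it can remove every polynomial rate.
\end{itemize}

\section{Related Work}

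\textbf{Entanglement Routing.} Adversarial group bandits were introduced with linear rewards in~\cite{hzx}. They were brought to QDNs in~\cite{hwx}, with NeuralUCB~\cite{zhou} choosing the allocation. Other studies learn the best path from link-level or path-level measurements~\cite{wang}, or let a router and an attacker learn against each other~\cite{bell}. To our knowledge, the value of detection has not been quantified in this literature.

\textbf{Multi-armed Bandits.} The closest model is the adversarial scaling of Lykouris, Mirrokni, and Paes Leme~\cite{lyk}, in which an unobserved factor multiplies all means. They treat unstructured arms and measure progress by collected reward, as we do. For $K$ such arms, hiding the factor leaves the worst-case regret at order $\sqrt{KT}$. An additive unobserved term is studied for linear models in~\cite{kws}, and reductions from comparison feedback to reward feedback appear in~\cite{ailon}.

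For general classes, adversarial and partly adversarial problems have been analyzed through complexity measures of a convexified class~\cite{frss,lwz,hw2}. These results do not determine how much harder the rescaled class can be than the original one. The general conversion that we know of guesses all feedback bits~\cite{hw1,hw2} and loses an exponential factor in sample size. Theorem~\ref{th:up} replaces this by the optimal polynomial loss. Theorem~\ref{th:many} adapts the guessing idea, which also appears in~\cite{bps}, to changing arm sets.

Our path selection rule is a variant of CORRAL~\cite{corral}, with bonuses in the spirit of~\cite{fgmz} and subsampled copies as in~\cite{jin}. Our lower bounds use the known device of encoding the best arm in a mean reward~\cite{amin,bruk}.

\section{Background}

\subsubsection{Conditioning on Success}
Suppose that the user picks one of two allocations at random until a connection succeeds. The odds of the successful allocation depend only on the ratio of the two success rates, because the attack factor cancels. This is the cancellation behind Cox's partial likelihood~\cite{cox}. The same sampling rule is used in~\cite{dughmi}.

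\subsubsection{Bernoulli Factories}
A Bernoulli factory turns flips of a coin of unknown bias into a flip whose bias is a prescribed function of it~\cite{keane}. Multiplying a bias by a constant becomes expensive as the product approaches one~\cite{huber}. We use an approximate factory based on the gambler's ruin and prove the properties that we need. Its cost near one is what separates the exponents $5/7$ and $2/3$.

\section{System Model}

\subsection{Network Architecture}
A source and a destination are joined by $R$ candidate paths. In slot $t$, the network is in a capacity state $s^t\in[S]$. For example, the experiments of~\cite{hwx} have a busy and an idle state. The state sequence is arbitrary but fixed in advance, and $s^t$ is revealed at the start of slot $t$.

In state $s$, path $r$ has a known finite set $\mathcal X_{r,s}$ of feasible allocations, which we call arms. Its success rate is an unknown function $h_r:\bigcup_s\mathcal X_{r,s}\to[0,1]$ from a known class $\mathcal H_r$. A basic example is
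\begin{equation}\label{eq:prod}
h_r(x)=\prod_{e\in r}\big(1-(1-p_e)^{x_e}\big),
\end{equation}
where link $e$ uses $x_e$ channels that each succeed with probability $p_e$. As in~\cite{hwx}, we do not insist on this form. We write $h^*_{r,s}=\max_{x\in\mathcal X_{r,s}}h_r(x)$.

\subsection{Problem Formulation}
In slot $t$, the user picks a path $r^t$ and an arm $x^t\in\mathcal X_{r^t,s^t}$. The attacker simultaneously picks $a^t\in\{0,1\}^R$, where $a^t(r)=0$ means that path $r$ is blocked. The attacker may know the functions $h_r$ and the whole past, but not the user's random draws in slot $t$. The user observes a Bernoulli outcome $Y^t$ with mean $a^t(r^t)h_{r^t}(x^t)$. Unlike in~\cite{hwx}, \emph{the user does not observe $a^t(r^t)$}.

\textbf{Objective}: The user competes with the best fixed path, operated with its best allocation in every slot:
\begin{equation}
\reg(T)=\max_{\gamma\in[R]}\E\sum_{t=1}^T\big(a^t(\gamma)h^*_{\gamma,s^t}-Y^t\big).
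\end{equation}
For a fixed attack sequence, this is the regret of~\cite{hwx}.

\section{Algorithm Design}
We first state what it means for a model to be easy without attacks. We then show how to imitate attack-free feedback, assemble the algorithm, and bound its regret. All proofs are in the Appendix.

\subsection{Adversarial Group Bandits without Detection}

\begin{assumption}\label{as}
There are $A\ge1$ and $\alpha\in[1/2,1)$ with the following property. For each path $r$ and horizon $n$, some learner $\A_{r,n}$, run on path $r$ alone without attacks, has regret at most $An^\alpha$ for every $h_r\in\mathcal H_r$ and every state sequence.
\end{assumption}

With detection, one path, and a fixed attack sequence, Assumption~\ref{as} gives regret $AT^\alpha$, because the learner can discard the attacked slots. This is our reference point.

We say that the model has \emph{margin} $\sigma$ if $h^*_{r,s}(1-h^*_{r,s})\ge\sigma$ for all $r$, $s$, and $h_r\in\mathcal H_r$. Every model has margin $0$. Define
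\[
\phi=\frac{2+\alpha}{4-\alpha},\qquad \phi_0=\frac{1+2\alpha}{3}.
\]
Hidden constants may depend on $A$ and $\alpha$. The constants $c_1,\dots,c_4$ below are sufficiently large integers, chosen in that order.

For $\delta\in(0,1]$, let $n(\delta)=\lceil(100A/\delta)^{1/(1-\alpha)}\rceil$. Then $n=n(\delta)$ satisfies
\begin{equation}\label{eq:n}
An^\alpha\le n\delta/100,\qquad n\delta^2\ge10^4.
\end{equation}
Given $T\ge2$ and a target accuracy $\epsilon\in[1/T,1]$, we set
\begin{gather*}
C=\frac{\epsilon\, n(\epsilon)^{3/2}}{\sqrt{\max\{\epsilon,\sigma\}}},\qquad
\Lambda=\lceil40\ln(Tn(\epsilon/2))\rceil,\\
\bar C=c_2\Lambda C,\qquad \Gamma=c_4\Lambda^6C.
\end{gather*}
Note that $400\le\Lambda=O(\log T)$ and
\begin{equation}\label{eq:C}
C\ge100\,n(\epsilon),\qquad \delta\, n(\delta)^{3/2}=O(C)\ \text{ for }\delta\ge\epsilon/2.
\end{equation}

\subsection{Feedback Simulation via Duels}
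In this subsection, we fix one path and one state and drop their indices. A distribution over arms is treated as an arm, and is sampled afresh at each play. The gap of $x$ is $\Delta(x)=h^*-h(x)$. The learner keeps an \emph{incumbent} arm $z$ and compares a \emph{contender} $x$ with it through three routines.

\begin{itemize}
\item $\mathrm{Duel}(x,w)$, for $w\in(0,1]$. In each slot, play $x$ with probability $w/(1+w)$ and $z$ otherwise. The first side to succeed wins.
\item $\mathrm{Race}(x,w,m)$. Repeat $\mathrm{Duel}(x,w)$. Output $1$ as soon as $x$ leads by one win, or $0$ as soon as it trails by $m$.
\item $\mathrm{Challenge}(x,\theta)$, for $\theta\in(0,1]$. Run $\mathrm{Duel}(x,1)$ exactly $K_\theta=\lceil288\Lambda/\theta^2\rceil$ times. Accept $x$ if it leads by at least $K_\theta\theta/4$.
\end{itemize}
The \emph{deficit} of a sequence of duels is a running total. It rises by $w$ when the incumbent wins and falls by $1$ when the contender wins. It is an observable estimate of the reward lost by trying contenders.

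If $w$ is close to $h(z)$, a race imitates an attack-free play of $x$. Since $h(z)$ cannot be measured, an \emph{attempt} tries a grid of guesses $w$. For each guess, it runs one \emph{trial}, in which a fresh copy of $\A_n$ proposes arms, called queries, and receives simulated answers. As soon as a challenge accepts, the attempt ends and the contender becomes the incumbent.

The \emph{type} of an attempt is a coarse pair $(\delta,b)$ with $b\le1/32$ or a fine triple $(\delta,b,v)$ with $\delta\le v$. Here $\delta,b,v$ are powers of two in $[1/(8n(\epsilon)),1/2]$, and $\delta\ge\epsilon/2$. They are guesses for the orders of $\Delta(z)$, $h(z)$, and $1-h(z)$. There are $O(\Lambda^3)$ types. Both kinds use $n=n(\delta)$.

\textbf{Coarse Attempt:} When successes are rare, we simulate many queries at once. Let $k=1/(8b)$ and $N=\lceil10^3\sqrt{1+nb}\rceil$. The guesses are $w=b(1+i/N)$ for $0\le i<N$.

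A trial fixes the random seed of $\A_n$. It repeatedly lists the next $j$ queries that $\A_n$ would make if all were answered $0$, where $j$ is the smaller of $k$ and the number of remaining queries. It passes this list to the routine $\mathrm{First}(x_1,\dots,x_j)$, which works as follows.
\begin{enumerate}
\item If $j=0$, return $\bot$.
\item Let $\bar x$ be uniform on the list. Run $\mathrm{Challenge}(\bar x,1)$.
\item Run $\mathrm{Race}(\bar x,jw,\Lambda)$. If it outputs $0$, return $\bot$.
\item Let $i$ be the list index that won the last duel. Return $i$ if $\mathrm{First}(x_1,\dots,x_{i-1})$ returns $\bot$. Otherwise, return $\bot$.
\end{enumerate}
The last step corrects for overcounting, as in~\cite{klm}. If the result is $i$, then $\A_n$ receives $i-1$ zeros and a one. If it is $\bot$, then $\A_n$ receives $j$ zeros. A trial may use at most $c_1\Lambda(1+nb)$ duels.

\textbf{Fine Attempt:} Set
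\begin{gather*}
m=\Lambda/v,\quad \pi=\delta^2/v,\quad \theta=\min\{1,\delta/(4b)\},\\
\eta=10^{-3}\sqrt{bv/n},\quad U=c_1\Lambda n/v.
\end{gather*}
The guesses form a grid of spacing $\eta$ in $[b,2b]\cap[1-2v,1-v]$, starting at its left end. If this set is empty, the attempt does nothing. For each query $x$, the trial first runs $\mathrm{Challenge}(x,\theta)$ with probability $\pi$. It then answers the query with $\mathrm{Race}(x,w,m)$. A trial is abandoned once it has used $U$ duels or its deficit exceeds $\delta U$.

\subsection{CorralDuelSim}

\textbf{Arm Selection}: Allocations are chosen by DuelSim, shown in Algorithm~\ref{alg}. It changes its internal state only after a success, so an attack can delay it but cannot mislead it.

\begin{algorithm}[t]
\caption{DuelSim (one path, one state)}\label{alg}
\begin{algorithmic}[1]
\State Let $z$ be the law of a uniformly chosen query of $\A_{n(\epsilon)}$ when all answers are $0$
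\For{$j=\lfloor-\log_2(4n(\epsilon))\rfloor,\dots,\lceil\log_2(1/\epsilon)\rceil$}
\State Begin stage $W=2^j$
\For{$c_3\Lambda^4$ repetitions}
\State Run an attempt of a uniformly random type, allowing at most $\bar CW$ duels and stopping if its deficit exceeds $\bar C$
\EndFor
\EndFor
\State Play $z$ in all remaining slots
\end{algorithmic}
\end{algorithm}

\textbf{Group Selection}: CorralDuelSim draws $r^t$ from a distribution $P^t$, where $P^1$ is uniform. Let $\rho^t(r)$ be the smallest power of two that is at least $\max_{\tau\le t}1/P^\tau(r)$, and let $\rho^0(r)=0$. There is one copy of DuelSim for each triple $(r,s,\rho)$. The arm $x^t$ comes from the copy $(r^t,s^t,\rho^t(r^t))$.

\textbf{Variable Update}: With probability $1/(\rho^t(r^t)P^t(r^t))$, independently of $x^t$ and $Y^t$, that copy is \emph{invoked}, meaning that it receives $Y^t$. Otherwise, it is left unchanged. We then set
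\begin{gather*}
B^t(r)=2S\Gamma\big(\rho^t(r)-\rho^{t-1}(r)\big),\\
g^t(r)=\mathbf 1\{r^t=r\}Y^t/P^t(r)+B^t(r),\\
P^{t+1}=\arg\max_{P}\ \zeta\langle P,g^t\rangle-D(P,P^t).
\end{gather*}
Here $\zeta=1/(10S\Gamma)$, the maximum is over distributions whose entries are at least $1/(RT)$, and $D$ is the Bregman divergence of $-\sum_r\ln P(r)$.

\subsection{Regret Analysis}
The four lemmas concern one copy of DuelSim. For the analysis, we let it continue without attacks after slot $T$, so every duel ends when $h(z)>0$.

\begin{lemma}\label{l:prim}
Let $h(z)>0$ and $u=wh(x)/h(z)$. The following hold for every attacker, conditionally on the past.
\begin{enumerate}
\item The contender wins $\mathrm{Duel}(x,w)$ with probability $u/(1+u)$. If $x$ is uniform on a list and wins, the winning index is $i$ with probability proportional to $h(x_i)$.
\item $\mathrm{Race}(x,w,m)$ takes at most $2m$ duels in expectation. It outputs $1$ with probability
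\[
u-\frac{u^{m+1}}{1+u+\dots+u^m}.
\]
\item With probability at least $1-e^{-\Lambda}$, $\mathrm{Challenge}(x,\theta)$ accepts if $h(x)\ge(1+\theta)h(z)$, and rejects if $h(x)\le(1+\theta/3)h(z)$.
\end{enumerate}
\end{lemma}

We call an acceptance \emph{false} if $h(x)\le(1+\theta/3)h(z)$. Progress is measured by $\psi(z)=h(z)/\Delta(z)$. An incumbent is \emph{open} if $\Delta(z)>\epsilon$ and $h(z)\ge1/(4n(\epsilon))$. A type \emph{fits} $z$ if an attempt of that type, started from $z$ without the two limits in Algorithm~\ref{alg}, has the following properties:
\begin{itemize}
\item it uses at most $\bar C\psi(z)$ duels, and its deficit never exceeds $\bar C$;
\item it ends in an acceptance with probability at least $1/2$;
\item any acceptance that is not false multiplies $\psi$ by at least $1.01$.
\end{itemize}

\begin{lemma}\label{l:coarse}
If $z$ is open and $h(z)<h^*/32$, then some coarse type fits $z$.
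\end{lemma}

\begin{lemma}\label{l:fine}
If $z$ is open and $h(z)\ge h^*/32$, then some fine type fits $z$.
\end{lemma}

\begin{lemma}\label{l:base}
Let $\mathcal I\subseteq[T]$ be the set of slots in which DuelSim is invoked. Suppose that, given the past, the invocation and the attack in each slot are decided independently of that slot's arm draw and link noise. Then
\[
\E\sum_{t\in\mathcal I}a^t\Delta(x^t)\le\epsilon\,\E|\mathcal I|+\Gamma.
\]
\end{lemma}

\begin{theorem}\label{th:up}
Let Assumption~\ref{as} hold and let $RS\le T$. With $\sigma=0$ and $\epsilon=(RS/T)^{1-\phi}$, CorralDuelSim achieves
\[
\reg(T)=O\big((RS)^{1-\phi}\,T^{\phi}\log^7T\big).
\]
If the model has a known constant margin $\sigma>0$, the same holds with this $\sigma$ and with $\phi_0$ in place of $\phi$.
\end{theorem}

\begin{theorem}\label{th:many}
Let Assumption~\ref{as} hold and let $R$ be fixed. For any number of states, some learner achieves $\reg(T)=O(T/(\log T)^{1-\alpha})$ without detection.
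\end{theorem}

\textbf{Remark:} The exponent $5/7$ can be read off from a fine attempt. For $\alpha=1/2$, accuracy $\epsilon$ takes $n\approx\epsilon^{-2}$ queries. If the success rate is about $1-v$, there are about $\sqrt{nv}$ guesses, and each query costs about $1/v$ duels. The total is $n^{3/2}/\sqrt v$, which reaches $\epsilon^{-7/2}$ at $v=\epsilon$. Setting this equal to $T$ gives $\epsilon T=T^{5/7}$. In particular, when the number of states is bounded, any attack-free learner with $\alpha<4/7$ yields an exponent below the $3/4$ of~\cite{hwx}, even without detection.

\section{Lower Bound Results}
We now show that the three rates above cannot be improved. Each construction has one path, on which detection would give regret $O(T^\alpha)$. The bounds extend to any $R$ by adding paths that are always blocked.

\subsection{Impact of the Hidden Success Rate}

\begin{theorem}\label{th:low}
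For each $\alpha\in[1/2,1)$, there is a constant $A$ such that the following holds for all large $T$ and all $1\le S\le T$. Some model with $S$ states satisfies Assumption~\ref{as}, and yet every learner without detection has
\[
\reg(T)=\Omega\big(S^{1-\phi}\,T^{\phi}/\log^6T\big)
\]
for some $h\in\mathcal H$ and some fixed state and attack sequences. With $\phi_0$ in place of $\phi$, the model can be chosen to have margin $1/10$.
\end{theorem}

In this model, the overall success rate of a state reveals a short list that contains its best arm. The attacker hides the list by lowering all overall rates to $1/2$.

For $S=1$, the model has the product form~\eqref{eq:prod}. The path has one single-channel link of unknown quality. Its other links are perfect, except for one with $p_e=1-\epsilon$, and an arm decides which of them, if any, receives one spare channel. The class ties the location of the weak link to the quality of the first link.

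\subsection{Impact of Time-Varying Capacities}

\begin{theorem}\label{th:lowmany}
For each $\alpha\in[1/2,1)$, there is a constant $A$ such that the following holds for all large $T$. Some model with $T$ states and margin $0.09$ satisfies Assumption~\ref{as}, and yet every learner without detection has
\[
\reg(T)=\Omega\big(T/(\log T)^{1-\alpha}\big)
\]
for some $h\in\mathcal H$ and some fixed state and attack sequences.
\end{theorem}

Independent copies of a hard state would prove neither theorem, since the attack-free regret would then grow with $S$ as well. We therefore add \emph{certificate} arms. Such an arm is optimal when it makes a correct and improbable claim about the success rates of the states. A user who can measure these rates soon finds a certificate that works in every state. A user who cannot must solve each state separately.

\section{Conclusion}
We determined the worst-case value of attack detection in adversarial group bandits. Without detection, square-root regret can grow to $T^{2/3}$, $T^{5/7}$, or $T/\sqrt{\log T}$, depending on the margin and the number of capacity states, and black-box algorithms attain these rates. The statements are worst-case over models. The hard classes depend on $T$ and have many arms, and a particular network may lose much less. We have not optimized the logarithmic factors or shown that the dependence on $R$ is tight.

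\section*{Appendix}
We use the inequality
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p)\big)\le\frac{(p-p')^2}{p(1-p)},
\end{equation}
together with the chain rule and Pinsker's inequality. In the analysis of a trial, we first ignore its limits and let it continue after an acceptance. This does not change the trial before it would have stopped.

\subsection{Proof of Lemma~\ref{l:prim}}
\begin{proof}
In a slot with attack value $a$, the contender wins with probability $awh(x)/(1+w)$, and the incumbent wins with probability $ah(z)/(1+w)$. The factor $a$ is common to both, and also to all indices of a list. Summing over the slots of the duel proves the first claim.

Let $f$ be the probability that the race outputs $1$. Let $\ell_j$ be the expected number of duels that the contender loses while trailing by $j$, with $\ell_m=0$. The expected number that it wins in that position is $u\ell_j$. The net number of moves from trailing by $j$ to trailing by $j+1$ is $1$ if the output is $0$, and is $0$ otherwise. Hence $\ell_j-u\ell_{j+1}=1-f$ for $0\le j<m$, and $f=u\ell_0$. Solving gives
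\[
\ell_j=(1-f)\sum_{i=0}^{m-1-j}u^i,\qquad 1-f=\Big(\sum_{i=0}^m u^i\Big)^{-1}.
\]
This is the stated probability. Moreover, $\ell_j\le1$ and $u\ell_j\le1$, so the expected length is at most $2m$.

In a challenge, the mean change of the lead per duel is at least $\theta/3$ in the first case and at most $\theta/6$ in the second. Hoeffding's inequality bounds each error probability by $\exp(-K_\theta\theta^2/288)\le e^{-\Lambda}$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:coarse}}
\begin{proof}
Write $\mu=h(z)$. Take the type with $\delta\le\Delta(z)<2\delta$ and $b\le\mu<2b$.

\emph{Cost and progress.} The number of duels is $O(\Lambda(1+nb)^{3/2})=O(\Lambda(1+n^{3/2}b))$. By~\eqref{eq:C}, we have $C\psi(z)\ge C\mu\ge1$ and $n^{3/2}b=O(Cb/\delta)=O(C\psi(z))$. So the attempt uses $O(\Lambda C\psi(z))$ duels. The deficit is at most the number of duels, and $\psi(z)<1$. An acceptance that is not false multiplies $h(z)$, and hence $\psi$, by at least $4/3$.

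It remains to show that the trial with $\mu-b/N\le w\le\mu$ accepts with probability at least $1/2$ if it is reached. A \emph{hit} is a call of First with $h(\bar x)\ge2\mu$. We stop the trial after the challenge of its first hit.

\emph{Simulation error.} In a nonempty call that is not a hit, $p=\sum_ih(x_i)<2k\mu<1/2$. By Lemma~\ref{l:prim}, the race outputs $1$ with a probability $p'$ that satisfies
\[
0\le p-p'\le p\,(1/N+2^{-\Lambda})\le2p/N.
\]
Thus each call recurses with probability at most $1/2$. With probability at least $1/2$, a top-level call hits or consumes its whole list, and this can happen at most $\lceil n/k\rceil$ times. The expected number of nonempty calls is therefore at most $4\lceil n/k\rceil\le32(1+nb)$.

Define the \emph{ideal} trial by replacing $p'$ with $p$. By~\eqref{eq:kl}, each call contributes divergence at most $4/N^2$. Hence the sequences of calls in the two trials differ in total variation by at most $0.01$.

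\emph{The ideal trial.} Let $q_i=h(x_i)\prod_{l<i}(1-h(x_l))$. This is the probability that true feedback has its first success at $i$. We claim that the ideal First returns $i$ with probability at most $q_i$, and $\bot$ with probability at most $1-\sum_iq_i$.

We use induction on the length of the list. A hit returns nothing, so consider any other call. It returns $i$ with probability $h(x_i)$ times the probability that the inner call returns $\bot$, which is at most $q_i$. It returns $\bot$ with probability at most $1-p+\sum_i(h(x_i)-q_i)=1-\sum_iq_i$. This proves the claim.

Now run $\A_n$ with true feedback, and divide the run into blocks by the same listing rule. Call a block \emph{heavy} if its list has mean at least $2\mu$. By the claim, the ideal trial hits with probability at least $q$, the probability that the true run has a heavy block.

Consider a block that is not heavy and whose list has length $j$. The sum of $h$ over its list is below $2\mu j$, and all $j$ queries are made with probability at least $1/2$. Such blocks therefore contribute at most $4\mu n$ to the expected reward. Heavy blocks contribute at most $qnh^*$. By~\eqref{eq:n} and $\delta\le h^*$, the expected reward is at least $0.99nh^*$. Thus $q\ge0.99-1/8>0.86$.

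\emph{Limits.} Each call takes $O(\Lambda)$ duels in expectation. For large $c_1$, Markov's inequality shows that the trial's limit is reached with probability at most $0.1$. The challenge of a hit rejects with probability at most $e^{-\Lambda}$. The trial thus accepts with probability at least $0.86-0.01-0.1-e^{-\Lambda}>1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:fine}}
\begin{proof}
Write $\mu=h(z)$. Take the type with $\delta\le\Delta(z)<2\delta$, $b\le\mu<2b$, and $v\le1-\mu<2v$. Then $\delta\le v$, $\delta\le62b$, and $\max\{b,v\}=1/2$.

\emph{Cost and progress.} We have $\mu\ge h^*/32$ and $1-\mu\ge\max\{1-h^*,\Delta(z)\}$. Hence $bv=\Omega(\max\{\sigma,\Delta(z)\})$. The grid lies in an interval of length at most $\min\{b,v\}=2bv$, so it has $O(\sqrt{nbv})$ points. Also, $\delta n^{3/2}=O(\epsilon\,n(\epsilon)^{3/2})$. The number of duels is therefore at most
\[
O(\sqrt{nbv}\,U)=O\Big(\frac{\Lambda b\,n^{3/2}}{\sqrt{bv}}\Big)=O\Big(\frac{\Lambda Cb}{\delta}\Big)=O(\Lambda C\psi(z)).
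\]
Each trial has deficit at most $\delta U+1\le2\delta U$, so the deficit of the attempt is $O(\Lambda C)$. An acceptance that is not false raises $h(z)$ by at least $\min\{\mu/3,\delta/12\}\ge\Delta(z)/93$. It thus multiplies $\psi$ by at least $1.01$.

Consider the trial with $\mu-\eta\le w\le\mu$. Call an arm \emph{good} if $h(x)\ge\mu+\delta/2$, which implies $h(x)\ge(1+\theta)\mu$. A \emph{hit} is now a challenge of a good arm, and we stop after the first one. Let $E$ be the event that a hit occurs and that the queries up to and including it have total gap at most $n\delta/4$.

\emph{True feedback.} Suppose that all $n$ queries received true answers. By~\eqref{eq:n} and Markov's inequality, their total gap is at most $n\delta/4$ with probability at least $0.96$. An arm that is not good has gap above $\delta/2$, so at least $n/2$ queries are then good. Each is challenged independently with probability $\pi$, and $\pi n\ge10^4$. Hence $\Pr(E)\ge0.95$ under true feedback.

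\emph{Simulation error.} For a query with $h(x)=p$, Lemma~\ref{l:prim} shows that the mean $p'$ of the race satisfies
\[
0\le p-p'\le p\eta/\mu+\min\{p^{m+1},1/m\}.
\]
First let $p\le1-v/2$. Then $p^m\le e^{-\Lambda/2}\le1/n$. Using~\eqref{eq:kl}, $p\le32\mu$, and $nv\ge10^4$, the divergence for this query is at most
\[
\frac{4p}{v}\Big(\frac{\eta^2}{\mu^2}+\frac1{n^2}\Big)\le\frac{128\eta^2}{\mu v}+\frac{4}{vn^2}\le\frac{6\cdot10^{-4}}{n}.
\]
Answering all such queries by races therefore changes $\Pr(E)$ by at most $0.02$.

Now let $p>1-v/2$. Then $p-\mu>v/2$, so the arm is good. Since $\Delta(z)>v/2$ and $\delta,v$ are powers of two, we also have $\delta\ge v/2$ and $\pi\ge v/4$. Moreover, $\mu\ge p/32>1/43$, which gives $\eta/\mu\le10^{-3}/\sqrt{n\mu}\le10^{-4}v$. Hence
\[
p-p'\le(10^{-4}+1/\Lambda)v\le0.02\,\pi.
\]
Each such query causes a hit with probability $\pi$, so at most $1/\pi$ of them are raced in expectation. By coupling, answering these by races changes $\Pr(E)$ by at most another $0.02$. Thus $\Pr(E)\ge0.91$ in the simulated trial.

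\emph{Limits.} Stop the trial also just before any query that would raise the total gap above $n\delta/4$. This has no effect on $E$. Since $\delta\le62b$, we have $\pi K_\theta=O(\Lambda b^2/v)$. The expected number of duels is at most $n(2m+\pi K_\theta)=O(\Lambda n/v)$.

A duel of weight $w'$ changes the deficit, in conditional expectation, by
\[
\frac{w'(\mu-h(x))}{w'h(x)+\mu}\le\frac{w'\Delta(x)}{\mu}.
\]
Races have $w'\le\mu$, and challenges have $w'=1$. The nonnegative bounds on the right therefore have an expected sum of at most
\[
(2m+\pi K_\theta/\mu)\,n\delta/4=O(\Lambda n\delta/v).
\]
The deficit minus its conditional drift is a martingale whose increments have variance at most $1$. By Doob's inequality, its expected maximum is $O(\sqrt{\Lambda n/v})$, which is $O(\Lambda n\delta/v)$ by~\eqref{eq:n}.

For large $c_1$, Markov's inequality shows that one of the two limits is reached with probability at most $0.1$. The trial thus accepts with probability at least $0.91-0.1-e^{-\Lambda}>1/2$.
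\end{proof}

\subsection{Proof of Lemma~\ref{l:base}}
\begin{proof}
The claim is immediate if $h^*\le\epsilon$, so let $h^*>\epsilon$.

\emph{Initial incumbent.} Let $n=n(\epsilon)$, and let $q$ be the probability that an attack-free run of $\A_n$ has a success. Until its first success, that run sees only zeros, so $q\le nh(z)$. Its expected reward is at least $0.99nh^*$ and at most $q(1+nh^*)\le2qnh^*$. Hence $h(z)\ge1/(4n)$.

\emph{Stages.} The whole run has $O(\Lambda^6n^2)$ duels. With probability $1-O(1/T)$, no acceptance is false, and then $h(z)$ never decreases.

While $z$ is open and $\psi(z)\le W$, the limits of stage $W$ do not interrupt a fitting type. By Lemmas~\ref{l:coarse} and~\ref{l:fine}, each attempt then has conditional probability $\Omega(\Lambda^{-3})$ of using a fitting type and accepting. An open incumbent has $1/(4n)\le\psi(z)\le1/\epsilon$. So, if no acceptance is false, there are only $O(\Lambda)$ such attempts.

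For large $c_3$, a Chernoff bound and a union bound over the $O(\Lambda)$ stages show that, with probability $1-O(1/T)$, every stage $W$ ends with $\Delta(z)\le\epsilon$ or $\psi(z)>W$. Consequently, with probability $1-O(1/T)$, each slot of $\mathcal I$ has an incumbent $z^t$ of one of two kinds:
\begin{enumerate}
\item $\Delta(z^t)\le\epsilon$; or
\item the slot lies in a stage $W$, and $\psi(z^t)\ge W/2$.
\end{enumerate}

\emph{Regret.} In a slot of $\mathrm{Duel}(x,w)$, the expected change of the deficit is $a^t\frac{w}{1+w}(h(z^t)-h(x))$. This is also the conditional mean of $a^t(\Delta(x^t)-\Delta(z^t))$. There are $O(\Lambda^5)$ attempts, and the deficit of each is at most $\bar C+1$ at all times. Therefore
\[
\E\sum_{t\in\mathcal I}a^t\Delta(x^t)\le\E\sum_{t\in\mathcal I}a^t\Delta(z^t)+O(\Lambda^6C).
\]
Slots of the first kind contribute at most $\epsilon\,\E|\mathcal I|$ to the right side. In a slot of the second kind, the conditional mean of $Y^t$ is at least $a^th(z^t)/2\ge a^t\Delta(z^t)W/4$. Every success ends a duel, so stage $W$ has at most $c_3\Lambda^4\bar CW$ successes. These slots thus contribute $O(\Lambda^4\bar C)$ per stage, and $O(\Lambda^6C)$ in total. Slots of neither kind contribute $O(1)$.
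\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}
\begin{proof}
Fix a path $\gamma$. For the analysis, let its current copy draw an arm $x^t_\gamma$ in every slot, whether or not $\gamma$ is selected.

While the copy $(\gamma,s,\rho)$ is current, it is invoked with conditional probability exactly $1/\rho$, independently of its draw and of the attack. Apply Lemma~\ref{l:base} from the first slot in which this copy is current, if there is one, and multiply by $\rho$. The values of $\rho$ that occur sum to at most $2\rho^T(\gamma)$. Summing over all copies gives
\begin{equation}\label{eq:inner}
\E\sum_ta^t(\gamma)\big(h^*_{\gamma,s^t}-h_\gamma(x^t_\gamma)\big)\le\epsilon T+2S\Gamma\,\E\rho^T(\gamma).
\end{equation}

We turn to the choice of path. Since $\rho^T(r)\le2RT$, each $\rho^t(r)$ increases $O(\log T)$ times. When it increases, $\rho^t(r)<2/P^t(r)$, so $P^t(r)B^t(r)\le4S\Gamma$. Hence $y^t_r=\zeta P^t(r)g^t(r)$ lies in $[0,1/2]$.

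Let $P^*=(1-1/T)e_\gamma+P^1/T$, where $e_\gamma$ is the point mass at $\gamma$. The optimality condition for $P^{t+1}$ yields
\begin{align*}
\zeta\langle P^*-P^t,g^t\rangle\le{}&D(P^*,P^t)-D(P^*,P^{t+1})\\
&+\zeta\langle P^{t+1}-P^t,g^t\rangle-D(P^{t+1},P^t).
\end{align*}
Maximizing each coordinate separately bounds the second line by $\sum_r(-y^t_r-\ln(1-y^t_r))\le\sum_r(y^t_r)^2$. Also, $D(P^*,P^1)\le R\ln T$. Therefore
\begin{align*}
\sum_t\langle P^*-P^t,g^t\rangle
&\le\frac{R\ln T}{\zeta}+\zeta\,O\big(T+RS^2\Gamma^2\log T\big)\\
&=O(RS\Gamma\log T+T/\Gamma).
\end{align*}
We have $\sum_tB^t(\gamma)=2S\Gamma\rho^T(\gamma)$ and $\sum_t\langle P^t,B^t\rangle=O(RS\Gamma\log T)$. Replacing $P^*$ with $e_\gamma$ costs at most $\E\sum_tg^t(\gamma)/T\le1+4RS\Gamma$. Taking expectations gives
\begin{align*}
&\E\sum_t\big(a^t(\gamma)h_\gamma(x^t_\gamma)-Y^t\big)\\
&\quad\le O(RS\Gamma\log T+T/\Gamma)-2S\Gamma\,\E\rho^T(\gamma).
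\end{align*}
Adding~\eqref{eq:inner} and using $\Gamma\ge1/\epsilon$, we obtain
\[
\reg(T)=O(\epsilon T+RSC\log^7T).
\]
For $\sigma=0$, we have $C=O(\epsilon^{1-1/(1-\phi)})$. For constant $\sigma>0$, we have $C=O(\epsilon^{1-1/(1-\phi_0)})$. In both cases, the stated choice of $\epsilon$ gives $RSC=O(\epsilon T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:many}}
\begin{proof}
Let $T\ge4$ and $n=\lfloor\frac12\log_2T\rfloor$. Form $n$ consecutive blocks of $\lfloor T/n\rfloor$ slots. The fewer than $n$ remaining slots cost at most $n$. Draw a uniform slot $t_i$ from each block $i$, and fix a random seed for each $\A_{r,n}$.

For each path $r$ and each $y\in\{0,1\}^n$, define an expert. In slot $t$ of block $i$, it uses path $r$ and the arm that $\A_{r,n}$ would choose in state $s^t$, after seeing the states $s^{t_1},\dots,s^{t_{i-1}}$ and the answers $y_1,\dots,y_{i-1}$.

Run EXP3 with these $K\le R\sqrt T$ experts as its actions. Its expected shortfall relative to any fixed action is at most $\sqrt{2TK\ln K}$, also against an adaptive adversary~\cite[Theorem 3.1]{bcb}. This is $O(T^{3/4}\sqrt{\log T})$.

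Fix $\gamma$. For the analysis only, let $y^*$ be the answers in an attack-free run of $\A_{\gamma,n}$ on $s^{t_1},\dots,s^{t_n}$ with the same seed. Given the sampled slots and the seeds, $y^*$ is independent of the actual play. The EXP3 bound thus applies to the expert $(\gamma,y^*)$.

The rule that this expert follows in block $i$ is independent of $t_i$. Its expected total gap in the block is therefore $\lfloor T/n\rfloor$ times the expected gap of step $i$ of the attack-free run. By Assumption~\ref{as}, the sum over blocks is at most $ATn^{\alpha-1}$. Attacks only multiply these nonnegative gaps by $0$ or $1$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}
\begin{proof}
Let $L=\ln T$. For the first claim, set $\epsilon=(S/T)^{1-\phi}L^{-6}$ and $v=\epsilon$. For the second, set $\epsilon=(S/T)^{1-\phi_0}L^{-6}$ and $v=1/16$. In both cases, define
\begin{gather*}
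n=\epsilon^{-1/(1-\alpha)},\qquad n'=n/L^3,\\
N_1=\lceil\sqrt{n'v}\rceil,\quad N_2=\lceil n'\epsilon^2/v\rceil,\quad K=N_1N_2.
\end{gather*}
For large $T$, we have $\epsilon\le v\le1/16$ and $n'\ge1/\epsilon$. From $K\ge\epsilon^2n^{3/2}L^{-9/2}/\sqrt v$, we get
\begin{equation}\label{eq:K}
K\ge L,\qquad K/\epsilon^2\ge LT/S.
\end{equation}

\emph{The model.} Each state $s$ has hidden parameters $\beta_s\in\{\pm1\}$ and $(j_s,i_s)\in[N_1]\times[N_2]$. Let
\[
\mu_s=1-v\,(5+2\beta_s+j_s/N_1)\in[1/2,\,1-3v].
\]
Different states have disjoint arm sets. Each set contains a search arm for every $(j,i)\in[N_1]\times[N_2]$. It also contains a certificate arm for every $V\subseteq\{\pm1\}^S$ with $|V|\le2^S/T^2$.

In state $s$, the search arm $(j_s,i_s)$ and the certificates with $\beta\in V$ have success rate $(1+\epsilon)\mu_s\le1-2v$. All other arms, including the empty certificate, have rate $\mu_s$. For $v=1/16$, the best rates lie in $[1/2,7/8]$, so the margin is at least $1/10$.

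\emph{Learning without attacks.} Let $H$ be any horizon. If $H\le n$, every learner has regret at most $\epsilon H\le H^\alpha$. Let $H>n$ and $\ell=\max\{L,\ln H\}$. We give a learner that makes $O(n'\ell^3)$ suboptimal plays with probability $1-O(1/H)$. Since $\ln n=O(L)$ and $\epsilon n=n^\alpha$, its regret is
\[
O\big(n^\alpha(1+\ln(H/n))^3+1\big)=O(H^\alpha).
\]

Let $c$ be a large constant. The learner runs the following routine separately in each state.
\begin{enumerate}
\item Play the empty certificate for $\lceil cn'\ell\rceil$ visits, and read $j_s$ from the possible value of $\mu_s$ nearest to the empirical rate.
\item If $N_2\ge2$, play each arm $(j_s,i)$ for $\lceil c\ell v/\epsilon^2\rceil$ visits.
\item Keep the empirically best arm $(j_s,i)$.
\end{enumerate}
The first two steps take $O(n'\ell)$ visits. Every outcome has variance at most $8v$. If $N_1\ge2$, the possible values of $\mu_s$ are at least $v/N_1\ge\frac12\sqrt{v/n'}$ apart. The gap in the second step is at least $\epsilon/2$. By Bernstein's inequality and $N_2\le H$, the routine fails in a given state with probability at most $H^{-2}$. At most $H$ states are visited.

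Call the first $\lceil1/v\rceil$ visits to each state \emph{early}. They all belong to the first step. Once $M=\lceil c\ell^2/v\rceil$ early visits have occurred in total, the learner switches permanently to a certificate. Until then, only $O(\ell^2)$ states can have completed their early visits. So there are at most $M+O(n'\ell^3)=O(n'\ell^3)$ suboptimal plays before the switch, or in total if it never occurs.

Let $k_s$ be the number of these $M$ visits that fall in state $s$. It is determined by the state sequence. Let $F_s$ count the failures among them, and set $\lambda_s=F_s-5vk_s$. Then $\beta_s\E\lambda_s\ge vk_s$ and $\E F_s\le8vk_s\le16$. By Bernstein's inequality, with probability $1-O(1/H)$,
\[
\langle\lambda,\beta\rangle\ge vM/2,\quad\|\lambda\|_1\le21vM,\quad\|\lambda\|_\infty\le c'\ell,
\]
where $c'$ does not depend on $c$. The learner uses the certificate
\[
V=\big\{\beta':\langle\lambda,\beta'\rangle>2\sqrt L\,\|\lambda\|_2\big\}.
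\]
Hoeffding's inequality gives $|V|\le2^S/T^2$, so $V$ is an arm. On the event above,
\[
\frac{\langle\lambda,\beta\rangle^2}{\|\lambda\|_2^2}\ge\frac{\langle\lambda,\beta\rangle^2}{\|\lambda\|_1\|\lambda\|_\infty}\ge\frac{c\,\ell}{84c'}>4L
\]
for large $c$. Thus $\beta\in V$, and $V$ is optimal in every state. This verifies Assumption~\ref{as}.

\emph{Learning under undetected attacks.} Draw all hidden parameters uniformly and independently. Present each state for $\tau=\lfloor T/S\rfloor$ slots, and ignore the remaining slots. In state $s$, let $a^t=1$ independently with probability $1/(2\mu_s)$. An optimal arm then succeeds with probability $(1+\epsilon)/2$, and any other arm with probability $1/2$. Each suboptimal play costs $\epsilon/2$ in expectation.

Consider a modified game in which all certificates succeed with probability $1/2$. Its transcript is independent of $\beta$, so a certificate containing $\beta$ is played with probability at most $1/T$. The two games can be coupled to agree unless this happens.

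In the modified game, we use the argument of~\cite{auer}. Fix a state and the parameters of all other states. Compare with the law in which this state has no better search arm. Each play of the better arm contributes divergence at most $\epsilon^2$. Averaging over its $K$ positions and using the inequalities of Pinsker and Jensen, the expected fraction of this state's slots spent on it is at most
\[
1/K+\sqrt{\epsilon^2\tau/(2K)}\le1/2
\]
by~\eqref{eq:K}. Since $S\tau\ge T/2$, the regret in the original game is at least $\frac{\epsilon}{2}(T/4-1)$ on average. Some choice of the parameters and the attack sequence gives at least this average.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lowmany}}
\begin{proof}
Let $L=\lceil144\ln T\rceil$ and $\epsilon=L^{\alpha-1}/8$.

\emph{The model.} The hidden parameter is $\beta\in\{\pm1\}^T$. Let $\mu_s=4/5$ if $\beta_s=1$, and $\mu_s=1/5$ otherwise. Each state has two sign arms, $+1$ and $-1$. It also has a certificate arm for every vector in $\{-1,0,1\}^T$ with at least $L$ nonzero entries. A certificate is \emph{valid} if at least two thirds of these entries agree with $\beta$.

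In state $s$, the sign arm $\beta_s$ and the valid certificates have rate $(1+\epsilon)\mu_s$. All other arms have rate $\mu_s$. The best rates lie in $[0.2,0.9]$, so the margin is at least $0.09$.

\emph{Learning without attacks.} Whichever arm is played in state $s$, the vote $2Y-1$ equals $\beta_s$ with conditional probability at least $3/4$. Suppose that the current state is the $(i+1)$th distinct state to appear and has been visited $j$ times before. If $i\ge\max\{L,j\}$, play the certificate formed by the first votes of the first $i$ states. Otherwise, play the majority of the $j$ votes of the current state.

By the Azuma--Hoeffding inequality, these choices are suboptimal with probability at most $e^{-i/72}$ and $e^{-j/8}$, respectively. The expected number of suboptimal plays is thus at most
\[
L\sum_{j\ge0}e^{-j/8}+\sum_{i,j\ge0}e^{-\max\{i,j\}/72}=O(L).
\]
Over $H$ slots, the regret is at most $\epsilon\min\{H,O(L)\}=O(\epsilon L^{1-\alpha}H^\alpha)=O(H^\alpha)$.

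\emph{Learning under undetected attacks.} Draw $\beta$ uniformly and let $s^t=t$. Let $a^t=1$ independently with probability $1/(5\mu_t)$. An optimal arm succeeds with probability $(1+\epsilon)/5$, and any other arm with probability $1/5$.

In the modified game, all certificates succeed with probability $1/5$. There, the outcome of slot $t$ depends on $\beta$ only through $\beta_t$, with a likelihood ratio between $1/(1+\epsilon)$ and $1+\epsilon$. Given any history, the coordinates of $\beta$ are therefore independent, and each takes either value with probability at most $(1+\epsilon)/(2+\epsilon)<7/12$.

By Hoeffding's inequality, each played certificate is valid with probability at most $e^{-L/72}\le T^{-2}$. The two games can thus be coupled so that, with probability at least $1-1/T$, they agree and no valid certificate is played. In the modified game, the sign arm $\beta_t$ is chosen in slot $t$ with probability at most $1/2$. The average regret is at least $\frac{\epsilon}{5}(T/2-1)$, and we conclude as before.
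\end{proof}

\end{document}
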